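# A SHORT PROOF OF A STRONG CONVERGENCE THEOREM FOR STRONGLY RELATIVELY NONEXPANSIVE SEQUENCES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We give a short proof of the following theorem of Aoyama, Kimura, and Kohsaka. In a smooth and uniformly convex Banach space, the Halpern-type iteration for a strongly relatively nonexpansive sequence satisfying the condition (Z) converges strongly to a common fixed point, provided that the parameters tend to zero and have divergent sum. The proof rests on one inequality. It uses neither Maingé's lemma nor a substitute for it, it has no division into cases, and it allows some of the parameters to vanish.

**KEYWORDS:** Halpern iteration; Strongly relatively nonexpansive sequence; Generalized projection; Three-point inequality.

**AMS Subject Classification:** 47H09, 47H10, 47J25.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex subset of a smooth and uniformly convex Banach space $E$, and let $\{S_n\}$ be a sequence of mappings of $C$ into $E$ whose common fixed point set $F$ is nonempty. Given $u\in E$ and $x_1\in C$, consider the Halpern-type [8] iteration

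$$x_{n+1}=Q_CJ^{-1}\big(\alpha_nJu+(1-\alpha_n)JS_nx_n\big),\tag{1.1}$$

where $J$ is the duality mapping and $Q_C$ is the generalized projection onto $C$. Aoyama, Kimura, and Kohsaka [2, Theorem 4.1] proved that $x_n\to Q_F(u)$ if $\{S_n\}$ is a strongly relatively nonexpansive sequence satisfying the condition (Z), $\alpha_n\in(0,1]$, $\alpha_n\to0$, and $\sum_n\alpha_n=\infty$. Their article is one of several independent articles in Vol. 3, No. 1 of the *Journal of Nonlinear Analysis and Optimization*. Its main theorem is the subject of this paper.

The proof in [2] builds on [12, 14] and distinguishes whether or not $\{\phi(Q_F(u),x_n)\}$ converges, where $\phi$ is defined in §2. The first case is settled by Xu's lemma [17], and the second by Maingé's lemma [12] and two reindexing lemmas. Both cases need a linearized estimate for $\phi$, the uniform continuity of $J^{-1}$ on bounded sets, and an upper limit computed from the variational inequality for $Q_F(u)$.

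The shortest earlier arguments of this kind that we know move the case distinction into a lemma on real sequences; see Saejung and Yotkaew [15], He and Yang [9], and also [5, Lemma 2.10]. For a class of operators on $\mathbb R^d$, a related lemma is proved by a level-crossing argument in [6, Lemma 3.1]. Such a lemma has to be proved, and the estimates that feed it are still required.

In §3 we do without all of these tools. We keep two terms that are discarded in [2], and obtain one inequality (Lemma 3.2). It shows that, for each $\epsilon>0$, the numbers $\xi_n=\phi(Q_F(u),x_n)$ eventually satisfy

$$\xi_{n+1}-\epsilon\le(1-\alpha_n)(\xi_n-\epsilon),$$

because infinitely many failures would produce a point of $F$ closer to $u$, in the sense of $\phi$, than $Q_F(u)$. Multiplying these inequalities proves the theorem. In §4 we record the consequence for the proximal point algorithm.

The ingredients have precedents. Lemma 3.2 comes from the three-point inequality for a Bregman proximal step; compare Chen and Teboulle [7]. Playing weak lower semicontinuity against the minimality of $Q_F(u)$ is familiar from hybrid projection methods [10]. Filling the gaps of a subsequence with a common fixed point is taken from [2, Lemmas 3.5 and 3.6]. Examining only the indices at which a recursion is unfavorable is the idea behind [12], and it has also been used with Xu's lemma in Hilbert spaces. Our contribution is the way these ideas are combined.

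## 2. PRELIMINARIES

In what follows, $E$ is a real smooth and uniformly convex Banach space and $C$ is a nonempty closed convex subset of $E$. We write $\to$ and $\rightharpoonup$ for strong and weak convergence. The space $E$ is reflexive and strictly convex. The duality mapping $J\colon E\to E^*$, determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$, is a bijection, and $2J$ is the Gâteaux derivative of $\|\cdot\|^2$; see [16]. Put

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$$

for $x,y\in E$. Then

$$\phi(x,y)\ge(\|x\|-\|y\|)^2\ge0.\tag{2.1}$$

The function $\phi(\cdot,y)$ is continuous, strictly convex, and coercive. Hence it is weakly lower semicontinuous and has a unique minimizer $Q_C(y)$ on $C$, the *generalized projection* of $y$ [1, 10].

A mapping $T\colon C\to E$ is *of type (r)* if its fixed point set $F(T)$ is nonempty and $\phi(p,Tx)\le\phi(p,x)$ for all $p\in F(T)$ and $x\in C$. Let $\{S_n\}$ be a sequence of mappings of $C$ into $E$ with $F=\bigcap_nF(S_n)\ne\emptyset$. Following [2, 3], we say that

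- $\{S_n\}$ is a *strongly relatively nonexpansive sequence* if every $S_n$ is of type (r) and, for every bounded sequence $\{z_n\}$ in $C$ and every $p\in F$,
$$\phi(p,z_n)-\phi(p,S_nz_n)\to0\quad\text{implies}\quad\phi(S_nz_n,z_n)\to0;$$
- $\{S_n\}$ satisfies the *condition (Z)* if, for every bounded sequence $\{z_n\}$ in $C$ with $S_nz_n-z_n\to0$, all weak cluster points of $\{z_n\}$ lie in $F$.

The next three facts are standard [1, 10, 13] and are also used in [2]. We include their proofs for completeness.

**Lemma 2.1.** *The following hold:*

1. *$\phi(z,Q_C(y))\le\phi(z,y)-\phi(Q_C(y),y)$ for all $z\in C$ and $y\in E$;*
2. *if $\{x_n\}$ and $\{y_n\}$ are bounded sequences in $E$ and $\phi(x_n,y_n)\to0$, then $x_n-y_n\to0$;*
3. *if $T\colon C\to E$ is of type (r), then $F(T)$ is closed and convex.*

*Proof.* (1) Put $q=Q_C(y)$. The function $t\mapsto\phi(q+t(z-q),y)$ on $[0,1]$ is smallest at $t=0$, so its derivative there is nonnegative. This derivative is
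$$2\langle z-q,Jq-Jy\rangle=\phi(z,y)-\phi(q,y)-\phi(z,q).$$

(2) Otherwise, we may pass to a subsequence with $\inf_n\|x_n-y_n\|>0$ and $\|y_n\|\to\rho$. By (2.1), $\|x_n\|\to\rho$. Hence $\rho>0$ and $\langle x_n,Jy_n\rangle\to\rho^2$. For large $n$, the unit vectors $e_n=x_n/\|x_n\|$ and $f_n=y_n/\|y_n\|$ satisfy
$$\|e_n+f_n\|\ge\langle e_n+f_n,Jy_n\rangle/\|y_n\|\to2.$$
Uniform convexity gives $e_n-f_n\to0$, so $x_n-y_n\to0$, a contradiction.

(3) A point $p\in C$ lies in $F(T)$ if and only if $\phi(p,Tx)-\phi(p,x)\le0$ for all $x\in C$. For the "if" part, take $x=p$ and apply (2) to constant sequences. The left side of each of these inequalities is continuous and affine in $p$. □

## 3. STRONG CONVERGENCE THEOREM

The following is [2, Theorem 4.1] without the assumption that $\alpha_n>0$.

**Theorem 3.1.** *Let $E$ be a smooth and uniformly convex Banach space and $C$ a nonempty closed convex subset of $E$. Let $\{S_n\}$ be a sequence of mappings of $C$ into $E$ with $F=\bigcap_nF(S_n)\neq\emptyset$, and let $\{\alpha_n\}$ be a sequence in $[0,1]$. Assume that*

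- *$\{S_n\}$ is a strongly relatively nonexpansive sequence;*
- *$\{S_n\}$ satisfies the condition (Z);*
- *$\alpha_n\to0$ and $\sum_{n=1}^\infty\alpha_n=\infty$.*

*Then, for all $u\in E$ and $x_1\in C$, the sequence $\{x_n\}$ defined by (1.1) converges strongly to $w=Q_F(u)$.*

The point $w$ is well defined by Lemma 2.1 (3). We prove the theorem by means of two lemmas, in which we write

$$\xi_n=\phi(w,x_n),\qquad \delta_n=\big[\phi(w,x_n)-\phi(w,S_nx_n)\big]+\phi(x_{n+1},S_nx_n).$$

Both summands of $\delta_n$ are nonnegative, the first because $S_n$ is of type (r).

**Lemma 3.2.** *For every $n$,*

$$\xi_{n+1}\le\alpha_n\big[\phi(w,u)-\phi(x_{n+1},u)\big]+(1-\alpha_n)(\xi_n-\delta_n).\tag{3.1}$$

*In particular, $\{x_n\}$ and $\{S_nx_n\}$ are bounded.*

*Proof.* Let $y_n=J^{-1}(\alpha_nJu+(1-\alpha_n)JS_nx_n)$, so that $x_{n+1}=Q_C(y_n)$. The difference
$$\phi(w,y)-\phi(x_{n+1},y)=\|w\|^2-\|x_{n+1}\|^2-2\langle w-x_{n+1},Jy\rangle$$
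is an affine function of $Jy$. Thus Lemma 2.1 (1) gives

$$\begin{aligned}\xi_{n+1}&\le\phi(w,y_n)-\phi(x_{n+1},y_n)\\&=\alpha_n\big[\phi(w,u)-\phi(x_{n+1},u)\big]+(1-\alpha_n)\big[\phi(w,S_nx_n)-\phi(x_{n+1},S_nx_n)\big],\end{aligned}$$

which is (3.1). It follows that $\xi_{n+1}\le\max\{\phi(w,u),\xi_n\}$. Hence $\phi(w,S_nx_n)\le\xi_n\le\max\{\phi(w,u),\xi_1\}$ for all $n$, and (2.1) gives the boundedness. □

**Lemma 3.3.** *For each $\epsilon>0$, the set*
$$I=\{n:\ \xi_{n+1}>\alpha_n\epsilon+(1-\alpha_n)\xi_n\}$$
*is finite.*

*Proof.* For $n\in I$, (3.1) yields
$$\alpha_n\big[\epsilon+\phi(x_{n+1},u)\big]+(1-\alpha_n)\delta_n<\alpha_n\phi(w,u).$$
Both terms on the left are nonnegative. Therefore $\alpha_n>0$ and

$$\phi(x_{n+1},u)<\phi(w,u)-\epsilon,\qquad(1-\alpha_n)\delta_n<\alpha_n\phi(w,u)\qquad(n\in I).\tag{3.2}$$

Suppose that $I$ is infinite. Since $\alpha_n\to0$, the second inequality in (3.2) shows that both summands of $\delta_n$ tend to $0$ along $I$.

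Put $z_n=x_n$ for $n\in I$ and $z_n=w$ for $n\notin I$. Then $\{z_n\}$ and $\{S_nz_n\}$ are bounded, and $\phi(w,z_n)-\phi(w,S_nz_n)\to0$. Since $\{S_n\}$ is a strongly relatively nonexpansive sequence, $\phi(S_nz_n,z_n)\to0$. Thus $S_nz_n-z_n\to0$ by Lemma 2.1 (2). By reflexivity, there are $n_1<n_2<\cdots$ in $I$ and $v\in E$ such that $x_{n_i}=z_{n_i}\rightharpoonup v$. The condition (Z) gives $v\in F$.

We have $S_{n_i}x_{n_i}-x_{n_i}\to0$. Since $\phi(x_{n_i+1},S_{n_i}x_{n_i})\to0$, Lemma 2.1 (2) also gives $x_{n_i+1}-S_{n_i}x_{n_i}\to0$. Hence $x_{n_i+1}\rightharpoonup v$. By weak lower semicontinuity and the first inequality in (3.2),
$$\phi(v,u)\le\phi(w,u)-\epsilon.$$
This is impossible, because $w$ minimizes $\phi(\cdot,u)$ on $F$. □

*Proof of Theorem 3.1.* Let $\epsilon>0$. By Lemma 3.3, there is $N$ such that $\xi_{n+1}-\epsilon\le(1-\alpha_n)(\xi_n-\epsilon)$ for all $n\ge N$. Hence
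$$\xi_{n+1}-\epsilon\le(\xi_N-\epsilon)\prod_{k=N}^n(1-\alpha_k)$$
for $n\ge N$. The product tends to $0$ because $\sum_k\alpha_k=\infty$, so $\limsup_n\xi_n\le\epsilon$. Since $\epsilon$ is arbitrary, $\phi(w,x_n)\to0$, and $x_n\to w$ by Lemma 2.1 (2). □

**Remark 3.4.** Dropping $\phi(x_{n+1},u)$ and $\phi(x_{n+1},S_nx_n)$ from (3.1) gives the estimate in [2, (4.2)]. These two terms account for the simplification. The first replaces the linearized estimate [2, (2.4) and (4.3)] and the upper limit in [2, Lemma 3.7]. The second replaces the uniform continuity of $J^{-1}$.

## 4. APPLICATION

Let $A\subset E\times E^*$ be a maximal monotone operator with $A^{-1}0\neq\emptyset$, and let $L_r=(J+rA)^{-1}J$ be its resolvent for $r>0$. We use two known facts, neither of which is needed in §3.

- $L_r$ is a single-valued mapping on $E$, $F(L_r)=A^{-1}0$, and $\phi(p,L_rx)+\phi(L_rx,x)\le\phi(p,x)$ for all $p\in A^{-1}0$ and $x\in E$; see [11].
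- If the norm of $E$ is uniformly Gâteaux differentiable and $\inf_nr_n>0$, then $\{L_{r_n}\}$ satisfies the condition (Z); see [4, Lemma 3.5].

As in [2], they lead to the following result, which is [2, Theorem 5.2] with $\alpha_n=0$ permitted.

**Theorem 4.1.** *Let $E$ be a uniformly convex Banach space with a uniformly Gâteaux differentiable norm, and let $A\subset E\times E^*$ be a maximal monotone operator with a zero point. Assume that $\inf_nr_n>0$, $\alpha_n\in[0,1]$, $\alpha_n\to0$, and $\sum_n\alpha_n=\infty$. Then, for all $u,x_1\in E$, the sequence defined by*
$$x_{n+1}=J^{-1}\big(\alpha_nJu+(1-\alpha_n)JL_{r_n}x_n\big)$$
*converges strongly to $Q_{A^{-1}0}(u)$.*

*Proof.* By the first fact, $\{L_{r_n}\}$ is a strongly relatively nonexpansive sequence with common fixed point set $A^{-1}0$. By the second, it satisfies the condition (Z). Apply Theorem 3.1 with $C=E$. □

## References

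1. Y. I. Alber, Metric and generalized projection operators in Banach spaces: properties and applications, Lecture Notes in Pure and Appl. Math. 178, Dekker, New York, 1996, 15–50.
2. K. Aoyama, Y. Kimura and F. Kohsaka, Strong convergence theorems for strongly relatively nonexpansive sequences and applications, J. Nonlinear Anal. Optim. 3 (2012), 67–77; arXiv:1202.1628.
3. K. Aoyama, F. Kohsaka and W. Takahashi, Strongly relatively nonexpansive sequences in Banach spaces and applications, J. Fixed Point Theory Appl. 5 (2009), 201–224.
4. K. Aoyama, F. Kohsaka and W. Takahashi, Proximal point methods for monotone operators in Banach spaces, Taiwanese J. Math. 15 (2011), 259–281.
5. K. Aoyama and M. Toyoda, Approximation of common fixed points of strongly nonexpansive sequences in a Banach space, arXiv:1804.10757.
6. P. Barros, R. Behling, V. Guigues and L.-R. Santos, New operator designs for Halpern iterations with explicit rates under Hölder error bounds, arXiv:2601.14451.
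7. G. Chen and M. Teboulle, Convergence analysis of a proximal-like minimization algorithm using Bregman functions, SIAM J. Optim. 3 (1993), 538–543.
8. B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967), 957–961.
9. S. He and C. Yang, Solving the variational inequality problem defined on intersection of finite level sets, Abstr. Appl. Anal. 2013, Article ID 942315.
10. S. Kamimura and W. Takahashi, Strong convergence of a proximal-type algorithm in a Banach space, SIAM J. Optim. 13 (2002), 938–945.
11. F. Kohsaka and W. Takahashi, Strong convergence of an iterative sequence for maximal monotone operators in a Banach space, Abstr. Appl. Anal. 2004, 239–249.
12. P.-E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, Set-Valued Anal. 16 (2008), 899–912.
13. S. Matsushita and W. Takahashi, A strong convergence theorem for relatively nonexpansive mappings in a Banach space, J. Approx. Theory 134 (2005), 257–266.
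14. S. Saejung, Halpern's iteration in Banach spaces, Nonlinear Anal. 73 (2010), 3431–3439.
15. S. Saejung and P. Yotkaew, Approximation of zeros of inverse strongly monotone operators in Banach spaces, Nonlinear Anal. 75 (2012), 742–750.
16. W. Takahashi, Nonlinear functional analysis, Yokohama Publishers, Yokohama, 2000.
17. H.-K. Xu, Iterative algorithms for nonlinear operators, J. London Math. Soc. (2) 66 (2002), 240–256.
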